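# CENTRAL LIMIT THEOREMS FOR VAPNIK-ČERVONENKIS CLASSES AND CHAINS OF NULL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a Vapnik-Červonenkis class in a probability space $(X,\mathcal A,P)$. Assume only that $\mathcal C$ is empirically measurable in the sense of Dudley (1978), the condition needed to state his central limit theorem. We show that either $\mathcal C$ is a Donsker class or the weak law of large numbers fails on it. In the second case $X^\infty$ is the union of a chain of null sets. Hence the central limit theorem holds for all such classes, on all complete standard probability spaces, if and only if $[0,1]$ is not the union of a chain of Lebesgue null sets. That statement is independent of ZFC. For empirically measurable Vapnik-Červonenkis classes of closed sets, or of open sets, in a separable metric space, the theorem is proved in ZFC. If only the Kolmogorov-Smirnov statistic is assumed measurable, then the law of large numbers under Lebesgue measure, for all classes of countable sets of dimension at most $v$, is equivalent to $2^{\aleph_0}>\aleph_v$.

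*AMS subject classifications.* Primary 60F17; Secondary 28A05, 03E17, 03E35.

*Key words and phrases.* Empirical measures, Donsker classes, Vapnik-Červonenkis classes, measurability, null sets, random reals.

**1. Introduction.** Dudley (1978) found two main sufficient conditions for the normalized empirical measure to converge in law, uniformly over a class $\mathcal C$ of sets. One is a bound on metric entropy with inclusion. It needs only *empirical measurability*, which says that the empirical measure has a law. The other is the combinatorial condition of Vapnik and Červonenkis (1971). For this one he also assumed a Suslin structure on $\mathcal C$ making the membership relation measurable. This paper determines when the Suslin hypothesis can be dropped.

Durst and Dudley (1980) showed that it cannot always be dropped. Under the continuum hypothesis, $[0,1]$ is the union of a chain of countable sets, and some member of the chain contains the whole sample. Later treatments replace the Suslin hypothesis by measurability of a symmetrized or two-sample process; see Blumer et al. (1989), van der Vaart and Wellner (1996) and Gupta (2026). Talagrand (1987) characterized the uniform law of large numbers with no measurability assumption, by a condition on outer measures which the Vapnik-Červonenkis property does not imply. Pestov (2011) studied learnability under Martin's axiom. Campos, Fernandes and Rodrigues (2026) constructed in ZFC a chain of Borel null sets which captures the sample with *outer* probability one. Their argument does not make that event measurable. I know of no earlier result saying whether an empirically measurable counterexample exists in ZFC, or whether there are counterexamples unrelated to chains.

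Section 2 introduces the rate at which a class can cover a sample. Section 3 shows that for empirically measurable Vapnik-Červonenkis classes the weak law implies the central limit theorem. Section 4 extracts a chain of null sets from any such class on which the weak law fails. Section 5 shows that the weak law cannot fail for such classes of closed or open sets. Section 6 treats weaker measurability assumptions, under which the answer depends on the dimension of the class. Symmetrization enters only through the known theorem for countable classes.

We work in ZFC. Let $(X,\mathcal A,P)$ be a probability space and $\Pr:=P^\infty$. On products of $X$, "measurable" refers to the completed product measure. A *null set* is any set of outer measure 0. A *chain* is a family of sets linearly ordered by inclusion. A *standard* probability space is the completion of a Borel law on a Polish space.

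For $z=(z_1,z_2,\dots)\in X^\infty$ let $P_n:=n^{-1}(\delta_{z_1}+\dots+\delta_{z_n})$, defined on all subsets of $X$, and let $\nu_n:=n^{1/2}(P_n-P)$. On a nonempty class $\mathcal C\subset\mathcal A$ we use the pseudometric $d_P(C,C'):=P(C\Delta C')$ and the supremum norm $\|\cdot\|$.

DEFINITION (Dudley (1978)). $\mathcal C$ is *$P$-EM* iff $\|P_n-f\|$ is measurable for every $n$ and every $f=\phi+\sum_{j\le r}b_j\delta_{y_j}$, where $\phi$ is bounded and $d_P$-continuous on $\mathcal C$, $b_j\in\mathbb R$ and $y_j\in X$.

Call $\mathcal C$ a *Donsker class* iff it is totally bounded for $d_P$ and for each $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $n$,
$$\Pr{}^*\{\sup\{|\nu_n(C)-\nu_n(C')|:d_P(C,C')<\gamma\}>\varepsilon\}<\varepsilon .$$
For $P$-EM classes this is equivalent to convergence in law to the usual Gaussian limit (Dudley (1978), Theorem 1.2).

A finite set is *shattered* if $\mathcal C$ cuts out all its subsets. The *dimension* of $\mathcal C$ is the largest size of a shattered set; it is $V(\mathcal C)-1$ in Dudley's notation. A *VC class* is a class of finite dimension. Throughout, $v$ is a positive integer. We use three known facts about classes of dimension at most $v$.

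(F1) They cut out at most $(N+1)^v$ subsets of a set of $N$ points (Sauer (1972)).

(F2) For each $N$ there is a subclass $\mathcal C_N$ with at most $K_vN^v$ members such that every $C\in\mathcal C$ is at distance $<1/N$ from one of them (Haussler (1995)).

(F3) If countable, they are Donsker classes for every $P$ (Dudley (1978), Section 7; van der Vaart and Wellner (1996), Theorems 2.5.2 and 2.6.4).

(1.1). THEOREM. *Let $(X,\mathcal A,P)$ be any probability space and $\mathcal C$ a $P$-EM class of dimension at most $v$. The following are equivalent:*

(a) *$\mathcal C$ is a Donsker class;*

(b) *$\|P_n-P\|\to0$ in probability;*

(c) *there is a countable $\mathcal C_0\subset\mathcal C$ such that almost surely, for all $n$, all $C\in\mathcal C$ and all $\gamma>0$, some $C'\in\mathcal C_0$ satisfies*
$$d_P(C,C')<\gamma\qquad\text{and}\qquad|P_n(C)-P_n(C')|\le 2v/n .$$

*If these conditions fail, then $X^\infty$ is the union of a chain of null sets.*

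By (c), $\|\nu_n\|$ exceeds its supremum over $\mathcal C_0$ by at most $2vn^{-1/2}$. So tail bounds and iterated logarithm laws for the supremum carry over from countable classes as well.

(1.2). THEOREM. *The following statements are equivalent:*

(i) *$[0,1]$ is not the union of a chain of Lebesgue null sets;*

(ii) *on every standard probability space, every $P$-EM VC class is a Donsker class;*

(iii) *for Lebesgue measure $P$ on $[0,1]$, every $P$-EM class of Lebesgue measurable sets of dimension $1$ satisfies $\|P_n-P\|\to0$ in probability.*

*If ZFC is consistent, they are independent of ZFC, and so is* (ii) *restricted to classes of Borel sets.*

**2. Patterns and covering rates.** Let $\mathcal D\subset\mathcal A$. A *pattern* $\pi$ is a finite list of conditions on a set $D$, each of the form "$y\in D$" or "$y\notin D$". Write $\pi y^+$ and $\pi y^-$ for $\pi$ with the respective condition added. Let $\mathcal D(\pi)$ be the set of members of $\mathcal D$ satisfying $\pi$, and put
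$$T_l(\pi):=\{x\in X^l:\ \text{some }D\in\mathcal D(\pi)\text{ contains }x_1,\dots,x_l\}.$$
Here $X^0$ is a single point, which belongs to $T_0(\pi)$ iff $\mathcal D(\pi)\neq\emptyset$. For the empty pattern we write $T_l$.

DEFINITION. $\mathcal D$ is *cover-measurable* iff all the sets $T_l(\pi)$ are measurable.

The class of complements of the members of a $P$-EM class is again $P$-EM. It has the same dimension and the same $\|P_n-P\|$. So the next lemma applies to complements too.

(2.1). LEMMA. *If $\mathcal C$ is $P$-EM, $\mathcal U\subset\mathcal C$ is $d_P$-open and $B\in\mathcal A$, then $\{C\cap B:C\in\mathcal U\}$ is cover-measurable.*

PROOF. First let $B=X$. Let $\psi(C)$ be the number of conditions in $\pi$ which $C$ violates. This is a constant plus a linear combination of point masses. Let $\phi_r(C):=\min(1,r\,d_P(C,\mathcal C\setminus\mathcal U))$, so that $\phi_r\uparrow1_{\mathcal U}$. For a large constant $L$, the function $P_n-2(1-\phi_r)-2\psi+L$ is nonnegative on $\mathcal C$. Its supremum is then its norm, which is measurable. Letting $r\to\infty$ shows that
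$$\sup_C\,[P_n(C)-2(1-1_{\mathcal U}(C))-2\psi(C)]$$
is measurable. It equals 1 exactly on $T_n(\pi)$.

For general $B$, a condition at a point outside $B$ is either vacuous or impossible. The sets $T_l(\pi)$ are therefore empty, or intersections of $B^l$ with sets already treated. □

Let $\mathcal D$ be cover-measurable, and put
$$M_m(\pi)(z):=\max\{mP_m(D):D\in\mathcal D(\pi)\}.$$
The event $M_m(\pi)\ge l$ says that some $l$ of the first $m$ observations form a point of $T_l(\pi)$, so $M_m(\pi)$ is measurable. It is subadditive along the sample. As in Steele (1978), the theorem of Kingman (1968) gives a constant $a(\pi)$, the *covering rate*, such that
$$M_m(\pi)/m\to a(\pi)\quad\text{a.s.}$$
If $\mathcal D(\pi)=\emptyset$, we set $M_m(\pi)=a(\pi)=-\infty$. For the empty pattern write $M_m$ and $a(\mathcal D)$. For every $y\in X$,
$$a(\pi)=\max(a(\pi y^+),a(\pi y^-)).\tag{2.2}$$

(2.3). LEMMA. *Let $\mathcal C$ be $P$-EM. Suppose that for every $\delta>0$ the classes $\{C\in\mathcal C:P(C)<\delta\}$ and $\{X\setminus C:C\in\mathcal C,\ P(X\setminus C)<\delta\}$ have covering rate at most $\delta$. Then $\|P_n-P\|\to0$ a.s.*

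PROOF. These classes are cover-measurable by Lemma 2.1. Fix $r$. Over the sets with $(j-1)/r\le P(C)<j/r$, the supremum of $P_n-P$ has limit superior at most $1/r$ a.s. Take the maximum over $j\le r+1$, do the same for complements, and let $r\to\infty$. □

The next lemma produces a set which $\mathcal D(\pi)$ appears to cover on almost every sample. Such sets are analogous to the witnesses of irregularity in Talagrand (1987).

(2.4). LEMMA. *Let $\mathcal D$ be cover-measurable and $\mathcal D(\pi)\ne\emptyset$. There is a set $A_\pi\in\mathcal A$ such that*

(a) *$P(A_\pi)\ge a(\pi)$;*

(b) *for each $l$, almost every point of $A_\pi^{\,l}$ is in $T_l(\pi)$;*

(c) *$a(\pi y^+)=a(\pi)$ for all $y\in A_\pi$.*

PROOF. For $l,j\ge1$ choose a finite union $R_{lj}$ of measurable rectangles which differs from $X^l\setminus T_l(\pi)$ by a set of measure $<1/j$. Let $\mathcal A_0$ be a countable algebra containing all their sides. Fix $z$ such that $M_m(\pi)/m\to a(\pi)$, such that $P_m\to P$ on each set in $\mathcal A_0$, and such that for all $l$ and $j$,
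$$P_m^{\,l}(R_{lj}\cap T_l(\pi))\to P^l(R_{lj}\cap T_l(\pi))<1/j .$$
The last condition holds a.s. by the strong law for $U$-statistics (Hoeffding (1961)), since tuples with a repeated index contribute $O(1/m)$.

Let $D_m\in\mathcal D(\pi)$ attain $M_m(\pi)$, and put $\rho_m:=P_m(\cdot\cap D_m)$. Along a subsequence, $\rho_m$ converges on $\mathcal A_0$. The limit is additive and dominated by $P$. So it is the restriction of a measure $\rho=fP$ with $0\le f\le1$ and $\int f\,dP=a(\pi)$.

Now $\rho_m^{\,l}\le P_m^{\,l}$, and $\rho_m^{\,l}$ is concentrated on $T_l(\pi)$. Hence $\rho^l(R_{lj})=\lim\rho_m^{\,l}(R_{lj})\le1/j$, and so $\rho^l(X^l\setminus T_l(\pi))\le2/j$ for all $j$. Thus $A:=\{f>0\}$ satisfies (a) and (b).

The set $T_l(\pi y^+)$ is the section of $T_{l+1}(\pi)$ at $y$. By Fubini's theorem, for almost every $y\in A$ it contains almost all of $A^l$, for all $l\ge0$. For such $y$ we have $M_m(\pi y^+)\ge mP_m(A)$ a.s., so $a(\pi y^+)\ge P(A)\ge a(\pi)$. Removing a null set from $A$ gives (c). □

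Given $\eta>0$, call $y$ *undecided* for $\pi$ iff both $a(\pi y^+)$ and $a(\pi y^-)$ are at least $a(\pi)-\eta$. Let $W_\pi$ be the set of such $y$. It need not be measurable. The following lemma is a counting form of the bounded alternation argument in model theory (Simon (2015), Chapter 2). Its conclusion holds at every point, and this will take the place of measurability of $W_\pi$.

(2.5). LEMMA. *Let $\mathcal D$ be nonempty, cover-measurable and of dimension at most $v$. For any $\eta,\varepsilon>0$ there is a finite nonempty set $\Pi$ of patterns such that $a(\pi)\ge a(\mathcal D)-v\eta$ for all $\pi\in\Pi$, and*
$$\sum_{\pi\in\Pi}1_{W_\pi}(y)\le\varepsilon\,|\Pi|\qquad\text{for every }y\in X .$$

PROOF. Suppose not. For finite $Y\subset X$, let $\Pi_k(Y)$ consist of the patterns which have one condition at each point of $Y$, have no others, and satisfy $a(\pi)\ge a(\mathcal D)-k\eta$. Let $n_k(Y):=|\Pi_k(Y)|$. Then $n_k(\emptyset)=1$, and by (2.2) $n_k$ does not decrease when $Y$ is enlarged.

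Let $k\le v$. By assumption, some $y$ is undecided for more than $\varepsilon n_k(Y)$ members of $\Pi_k(Y)$. This $y$ is not in $Y$, since otherwise one of the two extensions would be contradictory. Each of those members has both extensions in $\Pi_{k+1}(Y\cup\{y\})$. Every other member of $\Pi_{k+1}(Y)$ has at least one extension there. So
$$n_{k+1}(Y\cup\{y\})\ge n_{k+1}(Y)+\varepsilon n_k(Y).$$

Starting from $\emptyset$, add $J$ points in this way for $k=0$, then $J$ points for $k=1$, and so on up to $k=v$. We obtain $(v+1)J$ points on which $\mathcal D$ cuts out at least $(\varepsilon J)^{v+1}$ subsets. For large $J$ this contradicts (F1). □

**3. From the weak law to the central limit theorem.** This section proves the equivalence of (a), (b) and (c) in Theorem 1.1. The usual proof compares the sample with a second, independent sample. We instead choose auxiliary points one at a time, by averaging, so that only the sets $T_l(\pi)$ are ever integrated.

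(3.1). LEMMA. *Let $\mathcal D$ be cover-measurable and of dimension at most $v$, with $a(\mathcal D)\le\delta$, where $0\le\delta<1$. Then for every $N$,*
$$\sum_{l=0}^N\binom Nl(1-\delta)^{N-l}P^l(T_l)\le(N+1)^v .$$

PROOF. We may assume $\mathcal D\neq\emptyset$. Let $q:=1-\delta$ and $t_l(\pi):=P^l(T_l(\pi))$. Fix $\pi$ and $l$. By Fubini's theorem and the strong law, for almost every $z$,
$$m^{-1}\sum_{i\le m}t_l(\pi z_i^+)\to t_{l+1}(\pi).\tag{3.2}$$
If $x\in T_l(\pi)$, take $D\in\mathcal D(\pi)$ containing its coordinates. Then $x\in T_l(\pi z_i^-)$ whenever $z_i\notin D$, and this happens for at least $m-M_m(z)$ indices $i\le m$. Integrating over $x$, with $z$ fixed, gives for almost every $z$
$$\liminf_m\ m^{-1}\sum_{i\le m}t_l(\pi z_i^-)\ge q\,t_l(\pi).\tag{3.3}$$

For $0\le j\le N$ and points $y_1,\dots,y_j$, not necessarily distinct, put
$$\Phi_j(y_1,\dots,y_j):=\sum_\pi\sum_{l=0}^{N-j}\binom{N-j}lq^{N-j-l}\,t_l(\pi),$$
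where $\pi$ runs over the $2^j$ patterns $y_1^\pm\cdots y_j^\pm$. Let $j<N$. Choose $z$ satisfying (3.2) and (3.3) for these finitely many $\pi$ and $l$. The averages of $\Phi_{j+1}(y_1,\dots,y_j,z_i)$ over $i\le m$ have limit inferior at least
$$\sum_\pi\sum_l\binom{N-j-1}lq^{N-j-1-l}\,[t_{l+1}(\pi)+q\,t_l(\pi)]=\Phi_j(y_1,\dots,y_j).$$
Hence $\sup\Phi_{j+1}\ge\sup\Phi_j$. Now $\Phi_0$ is the sum in the lemma, while $\Phi_N$ counts the subsets of $\{y_1,\dots,y_N\}$ cut out by $\mathcal D$. Apply (F1). □

(3.4). LEMMA. *Let $\mathcal C$ be $P$-EM with $\|P_n-P\|\to0$ in probability. Let $\mathcal D=\{C\cap B:C\in\mathcal U\}$ be as in Lemma* 2.1, *with $P(D)\le\delta$ for all $D\in\mathcal D$. Then $a(\mathcal D)\le\delta$.*

PROOF. This is clear if $\mathcal U=\emptyset$ or $P(B)=1$. Otherwise let $w_1,\dots,w_n$ be independent of each other and of $z$, with law $Q:=P(\cdot\mid X\setminus B)$. Put $z_i':=z_i$ if $z_i\in B$, and $z_i':=w_i$ if not. Then $z'$ has law $P^n$. Let $P_n'$ be its empirical measure.

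For fixed $z$, choose $C\in\mathcal U$ with $nP_n(C\cap B)=M_n$. Integration over $w$ gives
$$E_w(P_n'-P)(C)=\frac{M_n}n-P(C\cap B)+(P_n-P)(X\setminus B)\,Q(C)\ \ge\ \frac{M_n}n-\delta-|(P_n-P)(B)| .$$
So for almost every $z$ the right side is a lower bound for $E_w\|P_n'-P\|$. Since $\|P_n'-P\|$ is jointly measurable,
$$E\|P_n-P\|\ge EM_n/n-\delta-n^{-1/2}.$$
Let $n\to\infty$. □

PROOF OF THE EQUIVALENCES IN THEOREM 1.1. If (a) holds, then $\|\nu_n\|$ is bounded in probability, so (b) holds.

Assume (b). Let $k:=2v+1$, $N\ge k$ and $C'\in\mathcal C_N$. Consider the classes
$$\{C\setminus C':d_P(C,C')<1/N\}\quad\text{and}\quad\{C'\setminus C:d_P(C,C')<1/N\}.$$
Each has dimension at most $v$. By Lemmas 2.1 and 3.4, applied to $\mathcal C$ and to its complements, each is cover-measurable with covering rate at most $1/N$. Keep only the term $l=k$ in Lemma 3.1. Since $(1-1/N)^{N-k}\ge1/e$ and $\binom Nk\ge(N/k)^k$, both classes satisfy
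$$P^k(T_k)\le e\,k^k(N+1)^vN^{-k}.$$
Let $B_N\subset X^k$ be the union of these sets $T_k$ over all $C'\in\mathcal C_N$. By (F2), $P^k(B_N)=O(1/N)$.

Now let $N$ run through the powers of 2. By the Borel-Cantelli lemma, almost surely each $k$-tuple of observations with distinct indices lies in only finitely many $B_N$. On this event, fix $n$ and take $N$ large. Whenever $C'\in\mathcal C_N$ and $d_P(C,C')<1/N$, each of $C\setminus C'$ and $C'\setminus C$ contains at most $2v$ of the first $n$ observations. This gives (c) with $\mathcal C_0:=\bigcup_N\mathcal C_N$.

Assume (c). Almost surely, the supremum of $|\nu_n(C)-\nu_n(C')|$ over pairs in $\mathcal C$ with $d_P(C,C')<\gamma$ exceeds the corresponding supremum for $\mathcal C_0$ by at most $4vn^{-1/2}$. Then (F2) and (F3) give (a). □

**4. Chains of null sets.** By Lemma 2.3, the last assertion of Theorem 1.1 follows from the next result.

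(4.1). THEOREM. *Let $\mathcal D$ be a nonempty cover-measurable VC class with $P(D)\le\delta$ for all $D\in\mathcal D$. If $a(\mathcal D)>\delta$, then $X^\infty$ is the union of a chain of null sets.*

We first give a criterion for the existence of such a chain.

(4.2). LEMMA. *In a probability space, let $G$ have probability one. Suppose $G$ is the union of a family of null sets $U_t$, and that for each $x\in G$ the set*
$$N(x):=\bigcup\{U_t:x\notin U_t\}$$
*is null. Then the space is the union of a chain of null sets.*

PROOF. The sets $N(x)$ cover $G$, since each $U_t$ omits some point of $G$. If $z\in G\setminus N(x)$, then every $U_t$ which omits $x$ also omits $z$, so $N(x)\subset N(z)$.

Choose a cover $\{N(x_\alpha):\alpha<\kappa\}$ of $G$ with the cardinal $\kappa$ as small as possible. Then $\kappa$ is infinite. For $\beta<\kappa$ the set $L_\beta:=\bigcup_{\alpha<\beta}N(x_\alpha)$ omits some $z\in G$, by minimality. Hence $L_\beta\subset N(z)$, and $L_\beta$ is null. The $L_\beta$ increase and have union $G$. Add the complement of $G$ to each of them. □

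PROOF OF THEOREM 4.1. Let $\mathcal D$ have dimension at most $v$. Choose $\eta>0$ with $a(\mathcal D)-(v+1)\eta>\delta$. For each $n$ let $\Pi_n$ be given by Lemma 2.5 with $\varepsilon=1/n$. Then
$$a(\pi)-\eta>\delta\qquad\text{for all }\pi\in\Pi_n .\tag{4.3}$$
Take $A_\pi$ from Lemma 2.4.

Fix a free ultrafilter on the positive integers. For $z\in X^\infty$ and any $S\subset X$, let $\mu_z(S)$ be the limit of $P_m(S)$ along this ultrafilter. Each $\mu_z$ is a finitely additive probability on all subsets of $X$.

Let $G$ be the set of $z$ with the following two properties, for all $n$ and all $\pi\in\Pi_n$. First, $\mu_z(A_\pi)=P(A_\pi)$. Second, for each $k$ some member of $\mathcal D(\pi)$ contains $A_\pi\cap\{z_1,\dots,z_k\}$. By Lemma 2.4(b), $\Pr(G)=1$.

A *test* $t$ is a choice, for each $n$ and each $\pi\in\Pi_n$, of a sequence $D_{n\pi1},D_{n\pi2},\dots$ in $\mathcal D(\pi)$. Put $S_{n\pi}:=\liminf_kD_{n\pi k}$. By Fatou's lemma, $P(S_{n\pi})\le\delta$. Let $U_t$ be the set of $z\in G$ for which the proportion of $\pi\in\Pi_n$ satisfying
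$$\mu_z(S_{n\pi})\ge a(\pi)-\eta\tag{4.4}$$
tends to 1 as $n\to\infty$. We check the hypotheses of Lemma 4.2.

*Each $U_t$ is null.* For almost every $z$ we have $\mu_z(S_{n\pi})=P(S_{n\pi})\le\delta$ for all $n$ and $\pi$. By (4.3), condition (4.4) then never holds.

*The $U_t$ cover $G$.* Given $z\in G$, choose $D_{n\pi k}$ containing $A_\pi\cap\{z_1,\dots,z_k\}$. Then $\mu_z(S_{n\pi})\ge\mu_z(A_\pi)\ge a(\pi)$ for all $n$ and $\pi$.

*Each $N(x)$ is null.* Fix $x=(x_1,x_2,\dots)\in G$. Almost every $z$ satisfies
$$M_m(\pi x_i^-)(z)/m\to a(\pi x_i^-)\qquad\text{for all }i,\ n\text{ and }\pi\in\Pi_n .\tag{4.5}$$
The exceptional set here does not depend on any test. So it suffices to show that if $z$ satisfies (4.5) and $z\in U_t$, then $x\in U_t$.

Let $\pi\in\Pi_n$ satisfy (4.4), and suppose $x_i\in A_\pi\setminus S_{n\pi}$. Infinitely many $D_{n\pi k}$ omit $x_i$. Any finite subset of $S_{n\pi}$ is contained in all but finitely many $D_{n\pi k}$. Hence, for the sample $z$ and every $m$,
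$$M_m(\pi x_i^-)\ge mP_m(S_{n\pi}).$$
By (4.4) and (4.5), $a(\pi x_i^-)\ge a(\pi)-\eta$. By Lemma 2.4(c), $a(\pi x_i^+)=a(\pi)$. So $x_i\in W_\pi$.

Thus every coordinate of $x$ lying in $A_\pi\setminus S_{n\pi}$ lies in $W_\pi$. Since $x\in G$, it follows that
$$\mu_x(S_{n\pi})\ge\mu_x(A_\pi)-\mu_x(W_\pi)\ge a(\pi)-\mu_x(W_\pi).$$
The pointwise bound in Lemma 2.5 gives $\sum_{\pi\in\Pi_n}\mu_x(W_\pi)\le|\Pi_n|/n$. So $\mu_x(W_\pi)>\eta$ for a proportion at most $1/(n\eta)$ of $\Pi_n$. For every other $\pi\in\Pi_n$, (4.4) for $z$ implies (4.4) for $x$. Hence $x\in U_t$.

Lemma 4.2 now applies. This proves Theorem 4.1, and with it Theorem 1.1. □

PROOF OF THEOREM 1.2. Suppose (ii) fails for some $(X,\mathcal A,P)$. By Theorem 1.1, $X^\infty$ is the union of a chain of null sets. In particular $P^\infty$ has no point masses. Being standard, it is isomorphic to Lebesgue measure, so (i) fails. Also (ii) implies (iii), by Theorem 1.1.

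Suppose (i) fails, and let $\mathcal C$ be a chain of null sets with union $[0,1]$. This is the example of Durst and Dudley (1980). It has dimension 1. Every finite set lies in a member of $\mathcal C$, so $\|P_n-P\|=1$ always.

To check that $\mathcal C$ is $P$-EM, note that $d_P\equiv0$, so the continuous functions on $\mathcal C$ are constant. Given $f=c+\sum b_j\delta_{y_j}$, choose $C_*\in\mathcal C$ containing all the $y_j$. Almost surely no observation lies in $C_*$. Then $P_n=0$ on the members included in $C_*$. On the members including $C_*$, the function $f$ is constant, while $P_n$ has minimum 0 and maximum 1. So $\|P_n-f\|$ is almost surely constant. Thus (iii) fails.

Under the continuum hypothesis, the initial segments of a well-ordering of $[0,1]$ in type $\omega_1$ form such a chain, and they are Borel sets. On the other hand, after $\aleph_2$ random reals are added to a model of the continuum hypothesis, some set of size $\aleph_1$ is not null, and $[0,1]$ is not a union of $\aleph_1$ null sets (Blass (2010), Section 11). In that model, a chain of null sets with union $[0,1]$ would have cofinality greater than $\aleph_1$. Every set of size $\aleph_1$ would then lie in one of its members, a contradiction. So (i) holds there. □

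**5. Classes of closed or open sets.** The chain just used under the continuum hypothesis consists of $F_\sigma$ sets. One step lower in the Borel hierarchy, no additional axiom is needed. The next theorem replaces the Suslin hypothesis in Corollary 7.18 of Dudley (1978) by the $P$-EM property, which is part of his definition of a Donsker class.

(5.1). THEOREM. *Let $P$ be a Borel law on a separable metric space and $\mathcal C$ a $P$-EM VC class. Suppose that the members of $\mathcal C$ are all closed, or are all open, or all have boundary of probability $0$. Then $\mathcal C$ is a Donsker class.*

By Lemma 2.3 and Theorem 1.1, it is enough to prove the following.

(5.2). PROPOSITION. *Let $P$ be a Borel law on a separable metric space and $\mathcal D$ a nonempty cover-measurable VC class. Then $a(\mathcal D)\le\sup_{D\in\mathcal D}P(\overline D)$. If the members of $\mathcal D$ are open, then $a(\mathcal D)\le\sup_{D\in\mathcal D}P(D)$.*

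PROOF. Suppose first that the members are open. By Lindelöf's theorem, a countable subclass has the same sets $T_l=\bigcup_DD^l$ for all $l$, and hence the same $M_m$. Apply (F3) to that subclass.

For the general bound, let $\mathcal D$ have dimension at most $v$. We may assume $a(\mathcal D)>0$. Take $0<\varepsilon<a(\mathcal D)/(v+3)$, and let $\Pi$ be given by Lemma 2.5 with $\eta=\varepsilon$. Integrating the pointwise bound there, with each $W_\pi$ replaced by a measurable kernel, we find $\pi\in\Pi$ for which $W_\pi$ has inner measure at most $\varepsilon$. Then $F:=A_\pi\setminus W_\pi$ has outer measure at least $a(\pi)-\varepsilon$.

For $y\in F$ we have $a(\pi y^-)<a(\pi)$, by Lemma 2.4(c). So the measurable events
$$B_{my}:=\{M_m(\pi y^-)<M_m(\pi)\}$$
have probability tending to 1. The sets
$$Y_m:=\{y\in F:\Pr(B_{m'y})\ge1-\varepsilon\text{ for all }m'\ge m\}$$
therefore increase to $F$. Outer measure is continuous along increasing sequences, so we can fix $m$ with $P(\overline{Y_m})\ge a(\pi)-2\varepsilon$.

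By separability, the restriction of $P$ to $\overline{Y_m}$ is a weak limit of measures $\rho_k$ of the same total mass, each supported by a finite subset of $Y_m$. Put
$$g_k(z):=\rho_k\{y:z\in B_{my}\}.$$
Each $g_k$ is a finite linear combination of measurable indicators, with $0\le g_k\le1$ and $Eg_k\ge(1-\varepsilon)P(\overline{Y_m})$. By Fatou's lemma applied to $1-g_k$, some $z$ has $\limsup_kg_k(z)\ge(1-\varepsilon)P(\overline{Y_m})$.

Let $D\in\mathcal D(\pi)$ attain $M_m(\pi)(z)$. If $z\in B_{my}$, then $y\in D$. So $g_k(z)\le\rho_k(\overline D)$, and weak convergence gives
$$P(\overline D)\ge\limsup_k\rho_k(\overline D)\ge a(\pi)-3\varepsilon\ge a(\mathcal D)-(v+3)\varepsilon .$$
Let $\varepsilon\downarrow0$. □

**6. Weaker measurability and the size of the continuum.** The point masses in the definition of $P$-EM were used in Lemma 2.1. Here we see what happens without them.

DEFINITION. $\mathcal C$ is *weakly $P$-EM* iff $\|P_n-\phi\|$ is measurable for all $n$ and all bounded $d_P$-continuous $\phi$.

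Then the distance from $\nu_n$ to each possible limit path is a random variable. In particular, so is the Kolmogorov-Smirnov statistic $\|\nu_n\|$.

(6.1). THEOREM. *Let $P$ be Lebesgue measure on $[0,1]$.*

(a) *If $2^{\aleph_0}\le\aleph_v$, there is a weakly $P$-EM class of countable sets, of dimension at most $v$, with $\|P_n-P\|\equiv1$ for all $n$.*

(b) *If $2^{\aleph_0}>\aleph_v$, then $\|P_n-P\|\to0$ a.s. for every class of countable sets of dimension at most $v$ for which all the $\|P_n-P\|$ are measurable.*

(6.2). THEOREM. *Add $\kappa$ random reals to a model of ZFC and the generalized continuum hypothesis, where $\kappa$ has uncountable cofinality. In the extension, where $2^{\aleph_0}=\kappa$, the following are equivalent for each $v$:*

(a) *on every standard probability space, every weakly $P$-EM class of dimension at most $v$ is a Donsker class;*

(b) *$2^{\aleph_0}>\aleph_v$.*

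So for each $v$ it is consistent that the central limit theorem for weakly $P$-EM classes holds up to dimension $v$ and fails in dimension $v+1$. Taking $\kappa=\aleph_{\omega+1}$, it is consistent that it holds in all dimensions. Taking $\kappa=\aleph_2$ shows that "$P$-EM" cannot be replaced by "weakly $P$-EM" in Theorem 1.2.

The set theory behind Theorem 6.1 is the free set theorem of Kuratowski (1951). The class in part (a) is not new: VC classes covering all small subsets of a cardinal are studied by Bays et al. (2024) and by Ben-Neria, Kaplan and Peterzil (2025). The same alephs govern a different learning problem in Ben-David et al. (2019). The use of random reals to obtain Fubini theorems for nonmeasurable sets goes back to Friedman (1980), Freiling (1986) and Shipman (1990).

PROOF OF THEOREM 6.1. (a) We recall Kuratowski's construction. On a set of size at most $\aleph_v$ there is a map $g$, from $v$-element subsets to countable subsets, such that among any $v+1$ points one belongs to $g$ of the others. For $v=0$, let $g(\emptyset)$ be the whole set. For the induction step, well-order the set with all proper initial segments of size at most $\aleph_{v-1}$. If $s$ has largest element $y$, put $g(s):=g_y(s\setminus\{y\})$, where $g_y$ is such a map on the segment below $y$.

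Let $\mathcal C$ consist of the countable subsets of $[0,1]$ which are closed under $g$. Among any $v+1$ points, there is one which belongs to every member of $\mathcal C$ containing the others. So the dimension is at most $v$. Also $\emptyset\in\mathcal C$, and each finite set lies in a member of $\mathcal C$. The continuous functions are the constants $c$, and $\|P_n-c\|\equiv\max(|c|,|1-c|)$.

(b) Let $\mathcal C$ be such a class. For $n=(v+1)^L$, call an $n$-tuple *sparse* if each member of $\mathcal C$ contains at most $v^L$ of its coordinates. We claim that every product of $n$ sets of size at least $\aleph_{v+1}$ contains a sparse tuple. This is trivial for $L=0$.

To pass from $L$ to $L+1$, divide the factors into $v+1$ equal blocks, numbered $b=0,\dots,v$. Apply the claim for $L$ repeatedly, each time deleting the points already used. This gives, in the product for block $b$, a family $\mathcal G_b$ of $\aleph_{b+1}$ sparse tuples, no two of which share a point. For each set $s$ of at most $v$ points which is included in some member of $\mathcal C$, fix such a member $C(s)$.

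Choose $u_b\in\mathcal G_b$ in the order $b=v,v-1,\dots,0$. At stage $b$ we require $u_b$ to avoid every $C(s)$ for which $s$ consists of coordinates of $u_{b+1},\dots,u_v$ or of members of $\mathcal G_0,\dots,\mathcal G_{b-1}$. These sets $C(s)$ contain at most $\aleph_b$ points in all, so the choice is possible.

Suppose a member of $\mathcal C$ contained a coordinate $x_b$ of every $u_b$. For each proper subset $J$ of $\{0,\dots,v\}$, the set $C(\{x_b:b\in J\})$ would contain $x_b$ exactly for $b\in J$. So $v+1$ points would be shattered. Hence each member of $\mathcal C$ meets at most $v$ of the $u_b$, and $(u_0,\dots,u_v)$ is sparse. The claim follows.

By Eggleston (1954), a measurable plane set of positive measure includes the product of a nonempty perfect set and a set of positive measure. By iteration and the isomorphism theorem, a set of positive measure in $[0,1]^n$ includes a product of $n$ sets of size $2^{\aleph_0}$. The tuples which are not sparse form a measurable set by hypothesis, so by the claim this set is null. Cutting the sample into consecutive $n$-tuples gives
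$$\limsup_m\|P_m-P\|\le(v/(v+1))^L\quad\text{a.s.}$$
Let $L\to\infty$. □

For Theorem 6.2 we isolate the property of the model which is needed. For $I\subset\{1,\dots,n\}$, an *$I$-section* of a subset of $X^n$ is a section obtained by fixing the coordinates in $I$. The only $\emptyset$-section is the set itself. Consider the statement

$(S_v)$ For no $n>v$ is $[0,1]^n$ the union of sets $E_I$, $|I|\le v$, such that all $I$-sections of $E_I$ are null.

Theorem 6.2 follows from Theorem 6.1(a) and the next two propositions.

(6.3). PROPOSITION. *In the extension described in Theorem* 6.2, *$(S_v)$ holds if $\kappa>\aleph_v$.*

PROOF. Let $V$ be the ground model and $r_\alpha$, $\alpha<\kappa$, the random reals. We use these standard facts (Kunen (1984), Jech (2003)). Each Borel set in the extension has a code in $V[r|S]$ for some countable $S\subset\kappa$ in $V$. A tuple of $r_\alpha$ with distinct indices outside $S$ avoids every Borel null set with such a code. By the countable chain condition, a map in the extension from a set of $V$ to countable subsets of $\kappa$ is pointwise included in such a map in $V$.

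Let sets $E_I$ with null $I$-sections be given. For each $I$ and $\alpha\in\kappa^I$, include the section of $E_I$ at $(r_{\alpha_i})_{i\in I}$ in a Borel null set coded in $V[r|S(I,\alpha)]$, with $S(I,\alpha)$ countable. There is a map $g\in V$, from $v$-element subsets of $\kappa$ to countable subsets, such that $S(I,\alpha)\subset g(u)$ whenever the entries of $\alpha$ lie in $u$.

We find a free set for $g$, as in Erdős and Hajnal (1958). Working in $V$, enumerate each $g(u)$. Color $\{\beta_0<\dots<\beta_v\}$ by the list whose $j$th entry is the position of $\beta_j$ in $g(\{\beta_i:i\ne j\})$, or $\infty$ if $\beta_j$ is not in that set. There are countably many colors, and $\kappa\ge\aleph_{v+1}=\beth_v^+$ in $V$. The Erdős-Rado theorem $\beth_v^+\to(\aleph_1)^{v+1}_{\aleph_0}$ gives an infinite homogeneous set $H$. All entries of its color are $\infty$, because $H$ has two $(v+1)$-element subsets which differ only in their $j$th elements, and these elements cannot have the same position.

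Take distinct $\alpha_1,\dots,\alpha_n\in H$. If $|I|\le v$ and $j\notin I$, extend $\{\alpha_i:i\in I\}$ to a $v$-element set $u\subset H\setminus\{\alpha_j\}$. Then $\alpha_j\notin g(u)$, so $\alpha_j\notin S(I,(\alpha_i)_{i\in I})$. Hence $(r_{\alpha_1},\dots,r_{\alpha_n})$ belongs to no $E_I$. □

(6.4). PROPOSITION. *Assume $(S_v)$. Then on a standard probability space every weakly $P$-EM class $\mathcal C$ of dimension at most $v$ is a Donsker class.*

PROOF. We first put $(S_v)$ in quantitative form:

(6.5) If $n>v$, $X^n=\bigcup_{|I|\le v}E_I$, and all $I$-sections of $E_I$ have outer measure at most $\varepsilon_I$, then $\sum_I\varepsilon_I\ge1$.

Suppose the sum is less than 1. Regard a point of $(X^\infty)^n$ as a sequence $x^1,x^2,\dots$ in $X^n$. Let $E_I'$ consist of the sequences for which $\{k:x^k\in E_I\}$ has upper density greater than $\varepsilon_I$. The $E_I'$ cover $(X^\infty)^n$. Their $I$-sections are null, by the strong law for the independent indicators of measurable hulls. Pulling back by a measure-preserving map from $[0,1]$ to $X^\infty$ contradicts $(S_v)$. This proves (6.5).

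Fix $n>v$ and $N\ge n$. Let $C'\in\mathcal C_N$, $1\le|I|\le v$ and $s\in X^I$. If some $C\in\mathcal C$ with $d_P(C,C')<1/N$ has all coordinates of $s$ in $C\Delta C'$, fix one and put $D(C',s):=C\Delta C'$. Otherwise put $D(C',s):=\emptyset$.

Let $E_I$ be the set of $x\in X^n$ such that, for some $C'\in\mathcal C_N$, at least $v+1$ of the $x_j$ with $j\notin I$ lie in $D(C',x_I)$. Here $x_I:=(x_i)_{i\in I}$. The $I$-sections of $E_I$ have measure at most $K_vN^v(n/N)^{v+1}$. Choose $N=N(n)$ so large that these bounds add up to at most $1/n$. Let $G_n$ be the set of points in no $E_I$. By (6.5) with $E_\emptyset:=G_n$, the outer probability of $G_n$ is at least $1-1/n$.

Let $r:=v(v+1)2^v+v+1$. We claim that for $x\in G_n$, $C'\in\mathcal C_N$ and $d_P(C,C')<1/N$, fewer than $r$ coordinates of $x$ lie in $C\Delta C'$. Suppose $r$ of them do, and choose distinct indices $i_0,\dots,i_v$ among these at random. For a nonempty $J\subset\{0,\dots,v\}$ and $j\notin J$, let $I(J):=\{i_h:h\in J\}$. The chance that $x_{i_j}\in D(C',x_{I(J)})$ is at most $v/(r-v)$. There are at most $(v+1)2^v$ pairs $(J,j)$, so for some choice none of these events occurs.

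For that choice, the sets $D(C',x_{I(J)})$ cut out all nonempty proper subsets of the $v+1$ points. The sets $C'\Delta C'$ and $C\Delta C'$ cut out the other two subsets. Symmetric difference with the fixed set $C'$ preserves shattering, so $\mathcal C$ shatters $v+1$ points. This contradiction proves the claim. Consequently, on $G_n$ each $C\in\mathcal C$ has a $C'\in\mathcal C_N$ with
$$d_P(C,C')<1/n,\qquad|\nu_n(C)-\nu_n(C')|\le(r+1)n^{-1/2}.\tag{6.6}$$

It remains to use measurability. Let $\mathcal C_0:=\bigcup_N\mathcal C_N$ and $\varepsilon>0$. By (F3) there are $\gamma,M>0$ such that, for large $n$, the following event $F_n$ has probability at least $1-\varepsilon$: on $\mathcal C_0$, $|\nu_n|\le M$, and $\nu_n$ differs by at most $\varepsilon$ on sets at distance $<\gamma$. On $F_n$ the function
$$\phi(C):=\inf_{C'\in\mathcal C_0}\,[\nu_n(C')+2M\gamma^{-1}d_P(C,C')]$$
is bounded by $M$, is Lipschitz with constant $2M/\gamma$ on $\mathcal C$, and is within $\varepsilon$ of $\nu_n$ on $\mathcal C_0$. By (F2) and the Arzelà-Ascoli theorem, the set of functions with these two bounds contains a finite $\varepsilon$-net $\phi_1,\dots,\phi_p$.

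By (6.6), for large $n$ the event
$$\min_{j\le p}\|\nu_n-\phi_j\|\le3\varepsilon$$
includes $F_n\cap G_n$. It is measurable because $\mathcal C$ is weakly $P$-EM, so its probability is at least $1-\varepsilon-1/n$. On this event, $|\nu_n(C)-\nu_n(C')|\le7\varepsilon$ whenever $d_P(C,C')<\varepsilon\gamma/(2M)$. Thus $\mathcal C$ is a Donsker class. □

Theorems 1.2 and 6.1 are proved in ZFC, while Theorem 6.2 concerns particular models. I do not know whether $(S_v)$ is equivalent in ZFC to statement (a) of Theorem 6.2.
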